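# The Complexity of Every Group Fairness Criterion: A Meta-Algorithm with Nearly Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** General-purpose algorithms for fair classification either need convex constraints or take time exponential in the number of sensitive attributes. We determine how hard it is to enforce each Lipschitz group fairness criterion, alongside linear constraints, on arbitrarily many overlapping attributes. The obstacle is a form of Simpson's paradox: two classifiers have the same overall confusion matrix, yet their mixture is less fair than both. Let $w(\varepsilon)$ be the least divergence between two classifiers that form such a paradox of size $\varepsilon$. We give one meta-algorithm that runs in time roughly $\exp(1/w(\varepsilon))$ times a polynomial. We also show that every criterion can encode 3-SAT on roughly $1/w(\varepsilon)$ variables. Consequently, every semi-algebraic criterion has a computable rational exponent $\alpha\in[0,2]$ such that, under the Exponential Time Hypothesis, the optimal dependence on $\varepsilon$ is $\exp(\varepsilon^{-\alpha+o(1)})$. For gaps and ratios of rational performance metrics there is a dichotomy: the problem has a fully polynomial approximation scheme if no paradox exists, and is NP-hard otherwise.

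## 1 Introduction

Automated decisions in lending, hiring and criminal justice are audited against many sensitive attributes, using many measures of disparity. These measures conflict with one another [11], so choosing among them is a matter of policy. Whoever makes the choice needs to know whether an accurate classifier that meets it can be computed.

Celis, Huang, Keswani and Vishnoi [10] proposed making the fairness criterion an input to a single *meta-algorithm*. They named non-convexity as the likely reason that earlier methods lacked guarantees, and they handled the non-convex family of linear-fractional criteria, which includes predictive parity. With $m$ attributes and tolerance $\varepsilon$, their algorithm solves about $\varepsilon^{-m}$ linear programs. Their work raises two questions. Which criteria admit an efficient algorithm? Can one meta-algorithm be the best possible for all of them?

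We answer both questions with one quantity. Take two classifiers with the same overall confusion matrix, and toss a fair coin to decide which one to apply. If the result is less fair than both by $\varepsilon$, we call the pair a *pooling paradox* of size $\varepsilon$. Its *width* is, roughly, the share of the randomness in the decision that comes from the coin. Let $w(\varepsilon)$ be the least width of a paradox of size $\varepsilon$. This number depends only on the criterion.

We give a meta-algorithm whose running time has exponent $1/w(\varepsilon)$, up to logarithmic factors, for any number of attributes (Section 3.1). We then turn any paradox into a reduction from 3-SAT with the same exponent (Section 3.2). Together these results classify all semi-algebraic criteria (Section 3.3). Table 1 shows that criteria which look alike can behave very differently.

### 1.1 Related Work

The closest algorithms are those of Celis et al. [10] and of Alabi, Immorlica and Kalai [2]. The latter handles every Lipschitz criterion, using a grid of size exponential in the number of groups. Jiang and Dobriban [16] search a grid with one dimension per linear-fractional constraint. Benger and Ligett [6] find optimal classifiers under exact sufficiency for one attribute. For linear constraints, efficient reductions to cost-sensitive classification are known even with many overlapping groups [1, 17, 20]. The hardness result of Woodworth et al. [19] comes from the hypothesis class, whereas ours come from the criterion.

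The closest classification result is due to Bodirsky, Jonsson and von Oertzen [9]. They show that linear programming becomes NP-hard when one adds any semi-algebraic relation that is not essentially convex. Their result concerns exact feasibility. In our setting some non-convex constraints are easy, and the hard ones have a range of exponents.

Several of our tools are borrowed. Bounding the number of corrections by a potential is standard in multicalibration [14] and correlation rounding [5]. Guessing along such a sequence of corrections appears in core-set clustering [4]. Counting paths by their non-default branches is limited discrepancy search [13]. The paradox is a variant of Simpson's [18].

**Table 1.** Examples, proved in Section 6, with all cell probabilities bounded below by a constant. Here $p$ is the number of values of each attribute. Polynomial factors are omitted, and the lower bounds assume the Exponential Time Hypothesis.

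| Criterion | $p$ | $w(\varepsilon)$ | Time |
|---|---|---|---|
| gap or ratio of a linear metric | any | $\infty$ | polynomial |
| distance of false discovery rates from the overall rate | any | $\infty$ | polynomial |
| gap in false discovery rate | 2 | $\infty$ | polynomial |
| gap in false discovery rate | 3 | $\Theta(\varepsilon)$ | $\exp\tilde\Theta(1/\varepsilon)$ |
| gap in the likelihood ratio TPR/FPR | 2 | $\Theta(\varepsilon)$ | $\exp\tilde\Theta(1/\varepsilon)$ |
| statistical parity *or* equal opportunity | 2 | $\Theta(\varepsilon^2)$ | $\exp\tilde\Theta(1/\varepsilon^2)$ |

## 2 Background and Notation

An individual has features $X$ in a finite set $\mathcal X$, a label $Y\in\{0,1\}$, and attributes $Z_1,\dots,Z_m\in[p]$. We fix $p\ge2$, and implicit constants may depend on it. A classifier $f:\mathcal X\to[0,1]$ predicts $\hat Y=1$ with probability $f(X)$. The attributes may or may not be determined by $X$.

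A *table* is a probability distribution on $[p]\times\{0,1\}^2$. The table of $f$ for attribute $i$ is
$$T_i(f)_{jyb}=\Pr[Z_i=j,\ Y=y,\ \hat Y=b],$$
which is affine in $f$. The $(j,y)$-marginal of a table is its *population*, and the $(y,b)$-marginal is its *confusion matrix*. Two tables are *aligned* if they share both marginals. We write $\|\cdot\|$ for the $\ell_1$ norm.

**Definition 2.1 (Criterion).** A criterion consists of an $L$-Lipschitz function $\Phi$ on tables, with $L\ge1$, and a rational polytope $\mathcal K$ of admissible tables. We require $\mathcal K$ to contain every table whose entries are all at least $1/(8p)$.

Larger values of $\Phi$ mean less fairness. The polytope $\mathcal K$ can contain all tables, or it can keep denominators away from zero. We assume that $\Phi$ can be evaluated at a rational table to accuracy $\delta$ in time polynomial in the size of the table and $1/\delta$.

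**Definition 2.2 ($\Phi$-Fair).** The input consists of the probabilities $\Pr[X=x,Z_i=j,Y=y]$, thresholds $t_1,\dots,t_m$, a tolerance $\varepsilon\in(0,1]$, and a polytope $\mathcal F\subseteq[0,1]^{\mathcal X}$ given by linear constraints. Consider the program
$$f\in\mathcal F,\qquad T_i(f)\in\mathcal K\ \text{ and }\ \Phi(T_i(f))\le t_i\quad\forall i\in[m].\tag{$\Phi$-Fair}$$
The task is to find a solution with each $t_i$ relaxed to $t_i+\varepsilon$, or to report correctly that the unrelaxed program is infeasible.

**Remark 2.3.** The polytope $\mathcal F$ can hold a bound on the prediction error, so bisection minimizes the error. It can also hold the constraints of the program Group-Fair of [10]. Taking $\Phi=-\min_jq_j/\max_jq_j$ for a group performance metric $q$, and $t_i=-\tau_i$, gives their $\tau$-rule for randomized classifiers.

For $y\in\{0,1\}$, with the convention $0/0=0$, define
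$$\Delta_y(T,T')=\sum_{j,b}\frac{(T_{jyb}-T'_{jyb})^2}{T_{jyb}+T'_{jyb}},\qquad \beta_y(T)=\sum_j\min\{T_{jy0},T_{jy1}\}.$$

**Definition 2.4 (Pooling paradox and width).** Aligned tables $T,T'\in\mathcal K$ with midpoint $M$ form a *paradox of size* $\gamma>0$ if
$$\Phi(M)\ge\max\{\Phi(T),\Phi(T')\}+\gamma.$$
The *width* of an aligned pair is $W(T,T')=\max_y\Delta_y(T,T')/\beta_y(M)$. Let $w(\gamma)$ be the infimum width of a paradox of size $\gamma$, or $\infty$ if there is none.

Intuitively, $\Delta_y$ measures what the decision reveals about the coin within class $y$. The quantity $\beta_y$ measures how much randomness the decision has once the group is known. Thus one classifier has room for about $1/W$ independent coins.

**Lemma 2.5.** The function $\Delta_y$ is jointly convex, and the following hold.

1. $\Delta_y(A,C)\le4\Delta_y(A,B)+4\Delta_y(B,C)$.
2. $|\sqrt{\beta_y(A)}-\sqrt{\beta_y(B)}|\le\sqrt{\Delta_y(A,B)}$.
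3. Aligned tables satisfy $\|T-T'\|^2\le W(T,T')\le4$. In particular, $w(\gamma)\ge4(\gamma/L)^2$.

*Proof.* The function $(a-b)^2/(a+b)$ is convex and lies between $(\sqrt a-\sqrt b)^2$ and twice that value. Items 1 and 2 follow from the Euclidean triangle inequality applied to square roots of entries.

By Cauchy–Schwarz, $\|T-T'\|^2\le2(\Delta_0+\Delta_1)$. This is at most $W$ because $\beta_0+\beta_1\le1/2$. For fixed $y$, put $d_j=T'_{jy1}-T_{jy1}$ and $v_j=\min_bM_{jyb}$. Then $|d_j|\le2v_j$, and
$$\tfrac12\sum_j d_j^2/v_j\ \le\ \Delta_y(T,T')\ \le\ \sum_jd_j^2/v_j\ \le\ 4\beta_y(M).\tag{1}$$
Finally, a paradox of size $\gamma$ has $\gamma\le L\|T-T'\|/2$. ∎

## 3 Theoretical Results

Throughout, $\Lambda=\lceil\log_2(16pL/\varepsilon)\rceil$ and $1/\infty=0$. Theorems 3.1 and 3.3 are uniform in the criterion: their constants depend only on $p$. The description of $\mathcal K$ counts toward the input size.

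### 3.1 Algorithm for $\Phi$-Fair

**Theorem 3.1 (Meta-algorithm).** For every criterion, Algorithm 1 solves $\Phi$-Fair in time
$$\exp\left(O\left(\frac{\Lambda^3}{w(\varepsilon/(16\Lambda))}\right)\right)\cdot\mathrm{poly}(\text{input size},L/\varepsilon).$$

The algorithm and its proof are in Section 4. It also yields a distribution-free learner, for which $\mathcal X$ may be infinite (Appendix B).

**Corollary 3.2 (Learning from samples).** Let $\mathcal H$ be a class of VC dimension $k$ with an exact cost-sensitive classification oracle. Suppose $f^\star\in\mathrm{conv}(\mathcal H)$ has $T_i(f^\star)\in\mathcal K$ and $\Phi(T_i(f^\star))\le t_i$ for all $i$. Given $O((L/\varepsilon)^2(k+\log(2m/\delta)))$ samples, one can compute, in the time of Theorem 3.1, a classifier $f\in\mathrm{conv}(\mathcal H)$ such that with probability at least $1-\delta$:

1. its error exceeds that of $f^\star$ by at most $\varepsilon$;
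2. for all $i$, $\Phi(T_i(f))\le t_i+\varepsilon$ and $T_i(f)$ is within $\varepsilon/L$ of $\mathcal K$.

### 3.2 Lower Bounds for $\Phi$-Fair

**Theorem 3.3 (Hardness for every criterion).** Let $C=512p^3$. For every criterion and every $n\le1/(C\,w(C\Lambda\varepsilon))$, 3-SAT on $n$ variables reduces to $\Phi$-Fair with tolerance $\varepsilon$, in time polynomial in the input size and $L/\varepsilon$.

This reduction uses linear constraints in $\mathcal F$. When the paradox has no small cells and its classifiers are better than chance, only the error and the overall selection rate need to be constrained.

**Theorem 3.4 (Hardness without linear group constraints).** For each $\lambda>0$ there is $C'=C'(p,L,\lambda)$ with the following property. Suppose we are given a rational paradox $T,T'$ of size $C'\Lambda\varepsilon$ and width at most $1/(C'n)$. Suppose its entries are at least $\lambda$ and its confusion matrix has $\mathrm{TPR}-\mathrm{FPR}\ge\lambda$. Let $e$ and $r$ be the error and selection rate of this matrix. Then NAE-3-SAT on $n$ variables reduces, in time polynomial in the input size and $1/\varepsilon$, to distinguishing two cases:

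1. some $f$ has error $e$, selection rate $r$, and $T_i(f)\in\mathcal K$ and $\Phi(T_i(f))\le t_i$ for all $i$;
2. no $f$ has error at most $e+\varepsilon$, selection rate within $\varepsilon$ of $r$, and $\Phi(T_i(f))\le t_i+\varepsilon$ for all $i$.

Both proofs are in Section 5.

### 3.3 Classification of Criteria

Call $\Phi$ *semi-algebraic* if its graph is a Boolean combination of polynomial inequalities with rational coefficients. The Exponential Time Hypothesis (ETH) [15] implies that 3-SAT on $n$ variables has no $2^{o(n)}$-time algorithm.

**Theorem 3.5 (Classification).** Fix a semi-algebraic criterion. If it has no paradox, then $\Phi$-Fair is solvable in time $\mathrm{poly}(\text{input size},1/\varepsilon)$. Otherwise $w(\varepsilon)=\Theta(\varepsilon^\alpha)$ as $\varepsilon\to0$, for a rational $\alpha\in[0,2]$, and the following hold.

1. $\Phi$-Fair is solvable in time $\exp(O(\varepsilon^{-\alpha}\Lambda^{3+\alpha}))\cdot\mathrm{poly}(\text{input size})$.
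2. If $\alpha>0$, the problem is NP-hard for inverse-polynomial $\varepsilon$. Under ETH, it cannot be solved in time $\exp(\varepsilon^{-\alpha'})\cdot\mathrm{poly}(\text{input size},1/\varepsilon)$ for any $\alpha'<\alpha$.
3. If $\Phi$ equals, on $\mathcal K$, a maximum of finitely many rational functions with no poles there, then $0<\alpha\le1$.

The existence of a paradox is decidable, and $\alpha$ is computable. Every rational in $(0,2]$ occurs as $\alpha$.

Item 3 covers gaps and ratios of conditional probabilities, and it gives the dichotomy stated in the abstract.

*Proof.* Suppose a paradox exists. The function $w$ is first-order definable over the reals, so it is semi-algebraic near $0$. A positive semi-algebraic function is asymptotic to $a\varepsilon^\alpha$ for some $a>0$ and rational $\alpha$ [8]. Lemma 2.5 gives $0\le\alpha\le2$. The statements "a paradox exists" and "$w(\varepsilon)=\Theta(\varepsilon^\alpha)$" are first-order and hence decidable, so $\alpha$ can be found by enumeration.

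Item 1 is Theorem 3.1. For item 2, take $\varepsilon\approx n^{-1/\alpha}/(K\log n)$ with $K$ a large constant. Theorem 3.3 then applies, and $\varepsilon^{-\alpha'}=o(n)$.

For item 3, each of the rational functions has bounded second derivatives on $\mathcal K$. The size of a paradox is therefore $O(\|T-T'\|^2)=O(W)$, which gives $\alpha\le1$.

Now restrict $\Phi$ to the segment of some paradox. Its maximum is attained only in the interior. It is also attained only finitely often: otherwise one of the rational functions would equal this maximum on the whole segment, including the endpoints. So all short segments centered at a maximizer are paradoxes, and their widths tend to zero. Hence $\alpha>0$.

Finally, let $\Phi=-|x|^{2/\alpha}$, where $x=T_{111}-T_{211}$, and let $\mathcal K$ contain all tables. A paradox of size $\varepsilon$ needs two values of $x$ with opposite signs and magnitude at least $\varepsilon^{\alpha/2}$. Thus $W\ge\varepsilon^\alpha$. A pair centered at the uniform table attains $W=O(\varepsilon^\alpha)$. ∎

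## 4 Details of Section 3.1: Algorithm for $\Phi$-Fair

The algorithm maintains the most random classifier consistent with its guesses so far. When an attribute is treated unfairly, it guesses whether the unknown solution's table for that attribute is near the current table or far from it. If it is near, the constraint can safely be replaced by a convex hull. If it is far, the entropy drops substantially, so few guesses can be of this kind.

We first need to estimate $w$. The following lemma is a grid search, proved in Appendix A.

**Lemma 4.1.** Given $\gamma>0$, in time $\mathrm{poly}(L/\gamma)$ one can either report correctly that $w(\gamma)=\infty$, or find a rational paradox of size $\gamma/2$ and width at most $2w(\gamma)$.

Apply the lemma with $\gamma=\varepsilon/(8\Lambda)$. If it finds a paradox of width $\hat w$, put $\rho=\hat w/128$. Then
$$w(\gamma/2)/128\le\rho\le1/32\qquad\text{and}\qquad32\rho<w(\gamma).$$
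Otherwise put $\rho=1$. Set $s=\varepsilon/(32L)$ and $\eta=\rho s/64$. Let $\tilde\Phi$ denote $\Phi$ evaluated to accuracy $\varepsilon/16$.

### 4.1 Fixing the Confusion Matrix

Add the linear constraints $T_i(f)\in\mathcal K$ to $\mathcal F$, and scale the distribution by $1-s$. For each $y$, add two points $x_y$ and $x_y'$. Each has mass $s/4$, label $y$ and uniformly distributed attributes. Require $f(x'_y)=1/2$, and leave $f(x_y)$ free.

The tables of the enlarged instance have the form $S_i(f)=(1-s)T_i(f)+sU'$, where $U'$ has entries at least $1/(8p)$. Hence
$$S_i(f)\in\mathcal K,\qquad \beta_y(S_i(f))\ge s/8,\qquad|\Phi(S_i(f))-\Phi(T_i(f))|\le\varepsilon/16.\tag{2}$$

By adjusting $f(x_y)$, we can make $\Pr[Y=y,\hat Y=1]$ a multiple of $s/4$. This leaves $O(s^{-2})$ candidate confusion matrices $c$. Let $Q_c$ be the polytope of extended classifiers with confusion matrix exactly $c$. If $\Phi$-Fair is feasible, then some $Q_c$ contains an $f^\star$ with $\Phi(S_i(f^\star))\le t_i+\varepsilon/16$ for all $i$.

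For fixed $c$ and $i$, the tables $S_i(f)$ with $f\in Q_c$ are aligned. Let $\mathcal T_i$ be the polytope of all tables in $\mathcal K$ aligned with them. It has dimension at most $2p-2$. Choosing a point in each nonempty cell of a grid gives an $\eta$-net of $\mathcal T_i$ of size $O(\eta^{-2p})$.

Let $\mathcal N_i$ consist of the net points $V$ with $\tilde\Phi(V)\le t_i+3\varepsilon/16$. Then $\Phi\le t_i+\varepsilon/4$ on $\mathcal N_i$, and $S_i(f^\star)$ is within $\eta$ of $\mathcal N_i$.

### 4.2 The Potential

Let $h$ be the binary entropy in bits. Define
$$H_y(f)=\sum_x\Pr[X=x,Y=y]\,h(f(x)),\qquad\Psi(f)=\ln H_0(f)+\ln H_1(f).$$
Since $s/4\le H_y\le1$, the concave function $\Psi$ takes values in an interval of length $O(\Lambda)$. Replacing $h$ and $\ln$ by piecewise-linear approximations, we can maximize $\Psi$ over a polytope to additive error $\theta$. This takes one linear program, of size polynomial in the input size, $1/s$ and $1/\theta$.

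**Lemma 4.2.** Let $f$ maximize $\Psi$ to within $\theta$ over a convex set $Q\subseteq Q_c$, and let $f'\in Q$. For any $i$, write $S=S_i(f)$ and $S'=S_i(f')$. Then
$$\Psi(f')\le\Psi(f)+2\theta-\sum_y\ln\left(1+\frac{\Delta_y(S,S')}{4H_y(f)}\right).$$
Moreover, $H_y(f)\le9\log_2(e/s)\,\beta_y(S)$.

*Proof.* Let $g=(f+f')/2$. The function $-a\log_2a$ has second derivative at most $-1/a$. Its value at $(a+a')/2$ therefore exceeds the average of its values at $a$ and $a'$ by at least $(a-a')^2/(8(a+a'))$.

Apply this to $f(x)$ and to $1-f(x)$, and use Cauchy–Schwarz within each group of $Z_i$. Together with the AM–GM inequality, this gives
$$H_y(g)\ge\frac{H_y(f)+\Delta_y(S,S')/4+H_y(f')}2\ge\sqrt{\big(H_y(f)+\Delta_y(S,S')/4\big)H_y(f')}.$$
Take logarithms, sum over $y$, and use $\Psi(g)\le\Psi(f)+\theta$. This proves the first claim.

Next, $h(a)\le a\log_2(e/a)$, and $h$ is symmetric and increasing on $[0,1/2]$. Thus $h(a)\le(\min\{a,1-a\}+s)\log_2(e/s)$. Summing over $x$ gives $H_y(f)\le(\beta_y(S)+s)\log_2(e/s)$. The second claim follows from (2). ∎

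### 4.3 The Search

Call $V\in\mathcal T_i$ *near* $S$ if $\Delta_y(V,S)\le\rho\beta_y(S)$ for both $y$, and *far* otherwise. If Lemma 4.1 reported $w(\gamma)=\infty$, call every table in $\mathcal T_i$ near.

**Lemma 4.3.** For $S\in\mathcal T_i$, we have $\Phi\le t_i+\varepsilon/2$ on the convex hull of the points of $\mathcal N_i$ near $S$.

*Proof.* The tables near $S$ form a convex set. We claim that it contains no paradox of size $\gamma$. This is immediate if $w(\gamma)=\infty$. Otherwise take near tables $A,B$ with midpoint $M$. Lemma 2.5 gives
$$\Delta_y(A,B)\le8\rho\beta_y(S),\qquad\beta_y(M)\ge(1-\sqrt\rho)^2\beta_y(S)\ge\beta_y(S)/4.$$
Hence $W(A,B)\le32\rho<w(\gamma)$, as claimed.

An average of $2^\Lambda$ near points of $\mathcal N_i$ is obtained by taking midpoints in $\Lambda$ rounds. It therefore has $\Phi\le t_i+\varepsilon/4+\Lambda\gamma=t_i+3\varepsilon/8$.

By Carathéodory's theorem, each point of the hull is a convex combination of at most $2p$ near points. Rounding the weights to multiples of $2^{-\Lambda}$ changes $\Phi$ by at most $2pL2^{-\Lambda}\le\varepsilon/8$. ∎

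Let $\theta$ be a sufficiently small constant times $\min\{s^2,\rho/\Lambda\}$.

> **Algorithm 1: A meta-algorithm for $\Phi$-Fair**
>
> Run Search$(Q_c)$ for each candidate $c$. If no call produces an output, report infeasibility.
>
> **Search$(Q)$:**
> 1. If $Q$ is empty, return. Otherwise find $f\in Q$ maximizing $\Psi$ to within $\theta$.
> 2. If $\tilde\Phi(S_i(f))\le t_i+3\varepsilon/4$ for all $i$, output the restriction of $f$ to $\mathcal X$ and halt.
> 3. Choose an $i$ that fails this test, and put $S=S_i(f)$.
> 4. *Near branch.* Search the set of $g\in Q$ for which $S_i(g)$ is within $\eta$ of the convex hull of the points of $\mathcal N_i$ near $S$.
> 5. *Far branches.* For each far $V\in\mathcal N_i$, search the set of $g\in Q$ with $\|S_i(g)-V\|\le\eta$.

*Proof (of Theorem 3.1).* Any output is valid by (2). Consider an edge of the search tree between two nonempty nodes. Let $S$ and $S'$ be the tables of their classifiers for the attribute chosen at the parent.

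On a near edge, $\Phi(S)>t_i+11\varepsilon/16$, while $\Phi(S')\le t_i+9\varepsilon/16$ by Lemma 4.3. Thus $\|S-S'\|\ge4s$ and $\Delta_0+\Delta_1\ge8s^2$. By Lemma 4.2, $\Psi$ falls by $\Omega(s^2)$.

On a far edge, $\Delta_y(V,S)>\rho\beta_y(S)$ for some $y$. Also $\Delta_y(V,S')\le\|V-S'\|\le\rho\beta_y(S)/8$ by (2). Lemma 2.5 gives $\Delta_y(S,S')\ge\rho\beta_y(S)/8$. By both parts of Lemma 4.2, $\Psi$ falls by $\Omega(\rho/\Lambda)$.

Since $1/\rho\le\mathrm{poly}(L/\varepsilon)$, the depth and the branching factor are $\mathrm{poly}(L/\varepsilon)$. Each path has $O(\Lambda^2/\rho)$ far edges. A node is determined by its depth and by the positions and labels of its far edges. The tree therefore has at most $\mathrm{poly}(L/\varepsilon)\exp(O(\Lambda^3/\rho))$ nodes. If Lemma 4.1 reported $w(\gamma)=\infty$, the tree is a single path. Each node takes polynomial time.

Finally, suppose a node contains $f^\star$ and does not halt. Since $S_i(f^\star)$ is within $\eta$ of $\mathcal N_i$, one of its children also contains $f^\star$. The tree is finite, so the algorithm produces an output on every feasible instance. ∎

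## 5 Details of Section 3.2: Lower Bounds

A paradox allows the two ends of a segment and forbids its midpoint. We first show that it can forbid other relative positions as well.

**Lemma 5.1.** Let $T,T'$ be a rational paradox of size $\gamma\ge\varepsilon$, and let $\sigma$ be a rational at distance at least $1/4$ from $\{0,1\}$. In polynomial time one can find $A,B$ such that $A$, $B$ and $A+\sigma(B-A)$ lie on $[T,T']$, and
$$\Phi(A+\sigma(B-A))\ge\max\{\Phi(A),\Phi(B)\}+\gamma/(16\Lambda).$$
If $0<\sigma<1$, then $B-A=\kappa(T'-T)$ for some $0<\kappa\le1$.

*Proof.* Let $M$ be the midpoint and $k=4\Lambda$. Then $(4/5)^k\le\varepsilon/(16L)$.

Suppose $\sigma\in[1/4,3/4]$. Starting from $[T,T']$, repeatedly cut the current segment at relative position $\sigma$ and keep a part containing $M$. After $k$ cuts, both endpoints have $\Phi\ge\Phi(M)-\gamma/2$. So some cut raised the larger endpoint value by at least $\gamma/(2k)$. Take $[A,B]$ to be the segment before that cut.

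Suppose $\sigma\ge5/4$. Let $B_l=T+\sigma^{-l}(M-T)$. As $l$ decreases from $k$ to $0$, the quantity $\max\{\Phi(T),\Phi(B_l)\}$ rises by at least $\gamma/2$. Some step from $l$ to $l-1$ raises it by at least $\gamma/(2k)$. Take $A=T$ and $B=B_l$.

If $\sigma\le-1/4$, use $1-\sigma$ and exchange $A$ and $B$. In every case, approximate evaluation of $\Phi$ finds a step that gains at least $\gamma/(4k)$. ∎

The next lemma stores $n$ bits in one bounded function. It is a standard consequence of the fourth moment method [7].

**Lemma 5.2.** One can construct in polynomial time a distribution $\Omega$ on $O(n^2)$ vectors $\chi\in\{\pm1\}^n$, with $\mathbb E\chi=0$, that has the following property. For every $u\in\mathbb R^n$ with $\|u\|_2\le1/\sqrt3$, some $g:\Omega\to[-1,1]$ satisfies $\mathbb Eg=0$ and $\mathbb E[g\chi]=u$.

*Proof.* Take a 4-wise independent distribution with support size $O(n^2)$ [3], and multiply it by an independent uniform sign. For $R=\langle a,\chi\rangle$, we have $\mathbb ER^2=\|a\|_2^2$ and $\mathbb ER^4\le3\|a\|_2^4$. Hölder's inequality gives $\mathbb E|R|\ge\|a\|_2/\sqrt3$.

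The convex set $\{\mathbb E[g\chi]:|g|\le1\}$ has support function $a\mapsto\mathbb E|R|$, so it contains $u$. Replacing $g$ by its odd part gives $\mathbb Eg=0$. ∎

For a set $E$ of weighted points, let $|E|$ denote its mass and $f[E]$ the mass that $f$ selects from it.

**Lemma 5.3.** Let $0<|d|\le2v$. One can construct a weighted set $R$ of $\mathrm{poly}(n)$ points and subsets $E_1,\dots,E_n$ with
$$|R|\le v/p+128pn\,d^2/v,\qquad|E_i|\le2v,$$
such that every $\ell\in\{0,1\}^n$ admits an $f:R\to[0,1]$ satisfying
$$f[R]=|R|/2,\qquad f[E_i]=|E_i|/2+(\ell_i-\tfrac12)d\quad\forall i.\tag{3}$$

*Proof.* Suppose $|d|>v/(8p)$. For each $i$, create two points of mass $|d|$, and let $E_i$ consist of one of them. Selecting the appropriate point of each pair gives (3). The total mass is $2n|d|\le16pn\,d^2/v$.

Otherwise, split $[n]$ into $\lceil n/b\rceil$ blocks of size at most $b=\lfloor(v/(8pd))^2\rfloor\ge1$. Give each block a copy of $\Omega$ of mass $v/p$, and let $E_i=\{\chi_i=1\}$ in the copy belonging to $i$. There are at most $1+128p^2nd^2/v^2$ blocks, which proves the bound on $|R|$.

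Write $f=(1+g)/2$. Then (3) holds if, on each copy, $\mathbb Eg=0$ and $\mathbb E[g\chi_i]=(2\ell_i-1)2pd/v$ for $i$ in the block. These targets have squared norm at most $4bp^2d^2/v^2\le1/16$, so Lemma 5.2 applies. ∎

### 5.1 Proof of Theorem 3.3

By Lemma 4.1, we obtain a rational paradox $T,T'$ of size $C\Lambda\varepsilon/2$ and width $W\le1/(256p^3n)$. Let $M$ be its midpoint and $c$ its confusion matrix.

**The points.** We treat each label $y$ separately. Define $d_j$ and $v_j$ as in (1). Let $j^*$ maximize $v_j$, and put $\mu=v_{j^*}$. By (1),
$$\sum_jd_j^2/v_j\le2W\beta_y(M)\le2pW\mu.\tag{4}$$
In particular, $|d_{j^*}|\le\mu$.

For each $j\ne j^*$ with $d_j\ne0$, apply Lemma 5.3 to $(d_j,v_j)$. This creates a set $R_j$ of *free* points with label $y$, and subsets $E_{ij}$ for $i\in[n]$. By (4), the total free mass with label $y$ is
$$\nu\le(p-1)\mu/p+256p^2nW\mu\le\mu.$$
Add two *fixed* points $z_{y0}$ and $z_{y1}$ with label $y$, where $z_{yb}$ has mass $c_{yb}-\nu/2$.

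**The linear constraints.** Require $f(z_{yb})=b$. Impose (3) on every $R_j$, for both labels, with one common vector $\ell\in\mathbb R^n$. At least one $R_j$ exists, because $T\ne T'$ and $\sum_jd_j=0$ for each label. So $\ell$ is an affine function of $f$, and these constraints are linear in $f$.

Give the two literals of variable $i$ the values $\ell_i$ and $1-\ell_i$. Require the values in each clause to sum to at least $1$.

**The attributes.** Choose an $\varepsilon/(2L)$-net of $[1/4,3/4]$. For each $\sigma$ in this net, Lemma 5.1 gives $A$, $B$ and $\kappa$, with a gain of at least $4\varepsilon$. Put $M'=(A+B)/2$. Since $[A,B]\subseteq[T,T']$, we have $M'\ge\kappa M$ entrywise.

Create one attribute for each pair $(i,\sigma)$, defined within label $y$ as follows.

- A point of $E_{ij}$ belongs to group $j$ with probability $\kappa$.
- All remaining free mass belongs to group $j^*$.
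- If group $j$ has received free mass $r_j$, it receives mass $M'_{jyb}-r_j/2$ from $z_{yb}$.

The last masses sum over $j$ to $c_{yb}-\nu/2$, as required. They are also nonnegative. For $j\ne j^*$, we have $r_j/2\le\kappa v_j\le M'_{jyb}$. For $j^*$, we have
$$r_{j^*}/2\le\mu/2\le\mu-|d_{j^*}|/2\le M'_{j^*yb}.$$

Under the linear constraints, group $j\ne j^*$ has selected mass $M'_{jy1}+\kappa(\ell_i-\frac12)d_j$ within label $y$. The total selected mass is $c_{y1}$, so the same formula holds for $j^*$. The table of this attribute is therefore exactly
$$A+\ell_i(B-A).$$
Choose a rational threshold $t$ for it with $0\le t-\max\{\Phi(A),\Phi(B)\}\le\varepsilon$.

**Correctness.** A satisfying assignment $\ell\in\{0,1\}^n$ is realized by a classifier, by Lemma 5.3. Every table is then one of its endpoints $A,B\in\mathcal K$, so the program is feasible.

Conversely, let $f$ solve the relaxed program. Suppose $\ell_i\in[1/4,3/4]$, and take the nearest $\sigma$ in the net. The attribute $(i,\sigma)$ then has $\Phi\ge\max\{\Phi(A),\Phi(B)\}+3\varepsilon>t+\varepsilon$, a contradiction.

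Each clause has a literal of value at least $1/3$, and hence of value greater than $3/4$. Setting variable $i$ to true exactly when $\ell_i>3/4$ satisfies the formula. ∎

**Remark 5.4.** All linear constraints above can be written as bounds on selection rates, as in Group-Fair [10]. Indeed, the overall selection rate is fixed. So a bound on $\mathbb E[a(X)f(X)]$, with $|a|\le1$, is a bound on the selection rate of the group that contains $x$ with probability $(2+a(x))/4$.

### 5.2 Proof of Theorem 3.4

In this proof, constants may depend on $p$, $L$ and $\lambda$. Let $c$ be the confusion matrix of the paradox, let $\pi_y=c_{y0}+c_{y1}$, and let $J\ge\lambda$ be its value of $\mathrm{TPR}-\mathrm{FPR}$.

Take $\mathcal X=\Omega\cup\{z_0,z_1\}$, with
$$\Pr[X=\chi,Y=y]=\lambda\pi_y\Omega(\chi),\qquad\Pr[X=z_b,Y=y]=c_{yb}-\lambda\pi_y/2.$$
Write $f=(1+g)/2$ on $\Omega$. Every classifier has $\mathrm{TPR}-\mathrm{FPR}=(f(z_1)-f(z_0))J$.

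Suppose $f$ meets the error and selection bounds in case 2. Its true positive mass is then at least $c_{11}-\varepsilon$, and its false positive mass is at most $c_{01}+\varepsilon$. Hence $f(z_1)=1-O(\varepsilon)$ and $f(z_0)=O(\varepsilon)$. The selection bound then gives $|\mathbb Eg|=O(\varepsilon)$.

Associate with variable $i$ the function $\psi=\sqrt n\chi_i$. Associate with each clause the signed sum $\psi$ of the functions of its three variables. Put $\ell_\psi=\frac12+\mathbb E[g\psi]$.

Choose an $\varepsilon$-net of the points of $[-4\sqrt n,4\sqrt n]$ at distance at least $1/4$ from $\{0,1\}$. (We may pad $n$ to a perfect square.) For each $\psi$ and each $\sigma$ in the net, take $A,B$ from Lemma 5.1. Let $M'=(A+B)/2$ and $d_{jy}=B_{jy1}-A_{jy1}$, and define an attribute by
$$\Pr[\chi,j,y]=\Omega(\chi)\left(\frac{\lambda\pi_y}p+2d_{jy}\psi(\chi)\right),\qquad\Pr[z_b,j,y]=M'_{jyb}-\frac{\lambda\pi_y}{2p}.$$
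These masses have the correct $(x,y)$-marginals. They are nonnegative for large $C'$, because $|\psi|\le3\sqrt n$ and $|d_{jy}|\le\sqrt W$. Choose the threshold as in Section 5.1.

The table of this attribute is $A+\ell_\psi(B-A)+O(\varepsilon)$. The error term vanishes if $f(z_b)=b$ and $\mathbb Eg=0$.

Given a not-all-equal assignment, set $f(z_b)=b$ and apply Lemma 5.2 with $u_i=\pm1/(2\sqrt n)$. Every $\ell_\psi$ is then $0$ or $1$, so case 1 holds.

Conversely, suppose $f$ meets all the bounds in case 2. For large $C'$, the gain in Lemma 5.1 exceeds all the $O(\varepsilon)$ errors. So every $\ell_\psi$ is at distance less than $1/4$ from $\{0,1\}$, that is, $1/4<|\mathbb E[g\psi]|<3/4$. Assign each variable the sign of $\mathbb E[g\chi_i]$. A clause with three equal literals would have $|\mathbb E[g\psi]|>3/4$, so there is no such clause. ∎

## 6 The Criteria in Table 1

Let $\mathcal K$ consist of the tables with all entries at least $\lambda$, where $\lambda\le\min\{1/100,1/(8p)\}$. Each function below is Lipschitz on $\mathcal K$. We extend it to all tables by $T\mapsto\min_{V\in\mathcal K}(\Phi(V)+L\|T-V\|)$. Write $N_j=T_{j01}$ and $D_j=T_{j01}+T_{j11}$, so that $q_j=N_j/D_j$ is the false discovery rate of group $j$.

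**Criteria without paradoxes.** It suffices to show that sublevel sets are convex within each family of aligned tables. On such a family, linear metrics are affine, which settles the first row. The overall selection rate $D$ and the overall false discovery rate $\bar q$ are constant. So $|q_j-\bar q|\le t$ is a pair of linear inequalities. For $p=2$, the condition $|q_1-q_2|\le t$ reads $D|N_1-\bar qD_1|\le tD_1(D-D_1)$, which is convex.

**False discovery gap with three groups.** Let $\Phi=\max_jq_j-\min_jq_j$. For $|x|\le1/4$, set
$$(N_1,D_1)=(\lambda(2-x),\,4\lambda),\qquad(N_2,D_2)=(\lambda,\,4\lambda(1+x)).$$
At $x=0$, give mass $4\lambda$ to each cell of these two groups with $\hat Y=0$. Give group 3 the remaining mass, in the proportions $\mathrm{FP}:\mathrm{TP}:\mathrm{TN}:\mathrm{FN}=3:5:5:3$. Alignment determines the table for all other $x$.

The rate $q_3$ stays between $q_2$ and $q_1$, so $\Phi=\frac14-\frac{x^2}{4(1+x)}$. The pair $x=\pm r$ is a paradox of size $r^2/5$ and width $O(\lambda r^2)$.

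Conversely, take any aligned pair in $\mathcal K$ and put $\delta_j=\sum_y|T_{jy1}-T'_{jy1}|$. Then $|D_j-D_j'|\le\delta_j$ and $|q_j-q_j'|\le\delta_j/\max\{D_j,D_j'\}$. By Cauchy–Schwarz,
$$\left|q_j(M)-\frac{q_j+q_j'}2\right|=\frac{|D_j-D_j'|\,|q_j-q_j'|}{2(D_j+D_j')}\le\frac{\delta_j^2}{(D_j+D_j')^2}\le\frac{\Delta_0+\Delta_1}{D_j+D_j'}\le\frac W{4\lambda}.$$
So a paradox has size at most $W/(2\lambda)$. Thus $w(\varepsilon)=\Theta(\lambda\varepsilon)$ for $\varepsilon\le1/80$, which also gives the dependence on small groups.

**Likelihood ratio gap.** Let the two groups have negative and positive masses $(1/6,1/3)$ and $(1/3,1/6)$. Fix the total false positive mass at $1/10$ and the total true positive mass at $1/5$. Let $z$ and $x$ be the respective shares of group 1 in these totals. The gap in TPR/FPR is
$$\Phi=\left|\frac xz-\frac{4(1-x)}{1-z}\right|.$$
It vanishes on the curve $x=4z/(1+3z)$, which has nonzero curvature. Near $z=1/3$, a chord of length $r$ is a paradox of size $\Theta(r^2)$ and width $\Theta(r^2)$. With Theorem 3.5(3), this gives $\alpha=1$.

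**A disjunction.** Let $\Phi$ be the smaller of the selection rate gap and the true positive rate gap. Start from a uniform population, with $\mathrm{TPR}=3/4$ and $\mathrm{FPR}=1/4$ in both groups. The two signed gaps are affine coordinates on the aligned tables. The points $(r,0)$ and $(0,r)$ form a paradox of size $r/2$ and width $O(r^2)$. Hence $\alpha=2$.

In all three hard examples, the paradoxes have cells bounded below and $\mathrm{TPR}-\mathrm{FPR}\ge\lambda$. Theorem 3.4 therefore applies to them as well.

## 7 Conclusion and Discussion

The cost of enforcing a group fairness criterion on many attributes is governed by its narrowest pooling paradoxes. One meta-algorithm attains the optimal exponent for every semi-algebraic criterion. That exponent can be computed from the formula of the criterion, before any data are collected.

Several questions remain. Our bounds differ by logarithmic factors, both in the exponent and in the argument of $w$. In particular, when paradoxes exist but $\alpha=0$, we obtain only quasi-polynomial time. Our hard instances hide the attributes from the classifier and let the threshold vary across attributes, and we do not know the classification without these two freedoms. It would also be useful to treat multiclass predictions and attributes with a growing number of values.

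## References

1. A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. ICML, 2018.
2. D. Alabi, N. Immorlica, A. T. Kalai. Unleashing linear optimizers for group-fair learning and optimization. COLT, 2018.
3. N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
4. M. Bădoiu, S. Har-Peled, P. Indyk. Approximate clustering via core-sets. STOC, 2002.
5. B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS, 2011.
6. E. Benger, K. Ligett. Fair decisions from calibrated scores: achieving optimal classification while satisfying sufficiency. arXiv:2602.07285, 2026.
7. B. Berger. The fourth moment method. *SIAM J. Comput.*, 1997.
8. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
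9. M. Bodirsky, P. Jonsson, T. von Oertzen. Essential convexity and complexity of semi-algebraic constraints. *Log. Methods Comput. Sci.*, 2012.
10. L. E. Celis, L. Huang, V. Keswani, N. K. Vishnoi. Classification with fairness constraints: a meta-algorithm with provable guarantees. arXiv:1806.06055, 2018.
11. A. Chouldechova. Fair prediction with disparate impact. *Big Data*, 2017.
12. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
13. W. Harvey, M. Ginsberg. Limited discrepancy search. IJCAI, 1995.
14. Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.
15. R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 2001.
16. K. Jiang, E. Dobriban. Fair classification by direct intervention on operating characteristics. arXiv:2509.25481, 2025.
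17. M. Kearns, S. Neel, A. Roth, Z. S. Wu. Preventing fairness gerrymandering. ICML, 2018.
18. E. H. Simpson. The interpretation of interaction in contingency tables. *J. R. Stat. Soc. B*, 1951.
19. B. Woodworth, S. Gunasekar, M. Ohannessian, N. Srebro. Learning non-discriminatory predictors. COLT, 2017.
20. F. Yang, M. Cisse, S. Koyejo. Fairness with overlapping groups. arXiv:2006.13485, 2020.

## A Proof of Lemma 4.1

Suppose $w(\gamma)<\infty$, so that $\gamma\le L$. Take a paradox of size $\gamma$ and width at most $\frac32w(\gamma)$. Mix both of its tables with the uniform table, giving the latter weight $s=\gamma/(32L)$.

This reduces the size by at most $\gamma/8$. It multiplies $\Delta_y$ by at most $1-s$, by convexity, and it multiplies $\beta_y(M)$ by at least $1-s$. So the width does not increase.

All entries are now at least $s/(4p)$. Any table within $s/(8p)$ of either mixed table, entrywise, lies in $\mathcal K$. On such tables, $W$ is $\mathrm{poly}(1/s)$-Lipschitz.

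Round $T$ to a table whose entries are multiples of $1/N$. Round $T'-T$ in the same way, keeping both of its marginals zero. Entries move by $O(1/N)$. Since $w(\gamma)\ge4(\gamma/L)^2$, a suitable $N=\mathrm{poly}(L/\gamma)$ yields a paradox of size $3\gamma/4$ and width at most $2w(\gamma)$.

The algorithm enumerates all aligned pairs in $\mathcal K$ on this grid and evaluates $\Phi$ to accuracy $\gamma/16$. Among the pairs of computed size at least $5\gamma/8$, it returns the narrowest. Every such pair has true size at least $\gamma/2$. The pair constructed above is among them whenever $w(\gamma)<\infty$, so if there is none, the algorithm reports $w(\gamma)=\infty$. ∎

## B Proof of Corollary 3.2

Put $s=\varepsilon/(16L)$. By the VC theorem and a union bound, with probability at least $1-\delta$, every empirical table of every classifier in $\mathcal H$ is within $s/(8p)$ of the true table. By linearity, the same holds on $\mathrm{conv}(\mathcal H)$.

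Scale the empirical distribution by $1-s$. Add a point of mass $s$ with independent uniform label and attributes, and require $f=1/2$ there. Every resulting table is within $3s$ of the true one, and the tables of $f^\star$ lie in $\mathcal K$.

Run Algorithm 1 over $\mathrm{conv}(\mathcal H)$ with thresholds $t_i+\varepsilon/4$ and tolerance $\varepsilon$, using $5\varepsilon/8$ in place of $3\varepsilon/4$ in its stopping test and evaluating $\Phi$ there to accuracy $\varepsilon/64$. A failed test still exceeds the near-branch bound of $9\varepsilon/16$ by $\Omega(\varepsilon)$, so the time bound of Theorem 3.1 is unchanged. The output violates the supplied thresholds by at most $45\varepsilon/64$.

To absorb the sampling error, make the perturbation above eight times smaller: take $s=\varepsilon/(128L)$ and supply the thresholds $t_i+\varepsilon/32$. Then $f^\star$ remains feasible, since $3Ls\le\varepsilon/32$. The true violation of the output is at most $\varepsilon/32+45\varepsilon/64+\varepsilon/32<\varepsilon$, and its true tables are within $3s$ of $\mathcal K$.

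Repeat this for each error bound that is a multiple of $\varepsilon/4$, and keep the output for the smallest bound that succeeds. Its true error exceeds that of $f^\star$ by at most $6s+\varepsilon/4\le\varepsilon$.

On the sample, $\mathrm{conv}(\mathcal H)$ is a 0/1 polytope with a linear optimization oracle. For such a polytope, optimization and separation are polynomial-time equivalent, and any rational point can be decomposed into vertices in oracle-polynomial time [12, Chapter 6]. Hence every linear program in Algorithm 1 can be solved efficiently, and the output can be written as a mixture of members of $\mathcal H$. ∎
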